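\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\ab}{\bm{a}}
\newcommand{\gb}{\bm{g}}
\newcommand{\rb}{\bm{r}}
\newcommand{\xb}{\bm{x}}
\newcommand{\Qb}{\bm{Q}}
\newcommand{\Rb}{\bm{R}}
\newcommand{\Qx}{\bm{Q}_{\bm{x}}}
\newcommand{\Rx}{\bm{R}_{\bm{x}}}
\newcommand{\lb}{\bm{\lambda}}
\newcommand{\mub}{\bm{\mu}}
\newcommand{\tb}{\bm{\theta}}
\newcommand{\zb}{\bm{\zeta}}
\newcommand{\pb}{\bm{\varphi}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\Ej}{\mathrm{E}_{\bm{x},\bm{\theta}}}
\newcommand{\Ec}{\mathrm{E}_{\bm{\theta}|\bm{x}}}
\newcommand{\Ex}{\mathrm{E}_{\bm{x}}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the Covariance Inequality for\\
Tighter Bayesian Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each Bayesian lower bound of the Weiss-Weinstein family can be computed
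under the posterior distribution and then averaged over the observations.
Bacharach, Fritsche, Orguner and Chaumette proved, for vector parameters,
that the result lies between the mean-square error and the classical bound.
Their proof compares orthogonal projections for the joint and posterior
inner products. In this paper, we read both inequalities off a single scalar
quadratic function that never exceeds the squared error. Maximizing it
before the average over the observations gives the tighter bound, and
maximizing it afterwards gives the classical one. The only algebraic tool is
the completion of a square. The argument also covers singular moment
matrices and identifies the cases of equality.
\end{abstract}

\section{Introduction}

\subsection{Background on tighter Bayesian lower bounds}

The smallest mean-square error (MSE) achievable in a Bayesian estimation
problem is seldom available in closed form, so estimators are commonly
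judged against Bayesian lower bounds (BLBs) \cite{VTB07}. Many of these,
including the Bayesian Cram\'er-Rao bound, come from one covariance
inequality and form the Weiss-Weinstein family \cite{WW88}.

Applying this inequality conditionally on the observations, and then
averaging, gives another bound. Bounds of this type, including a matrix
version, appear in the work of A.~Weinstein and E.~Weinstein
\cite[(8), (A.3)]{WW14}. Chaumette and Fritsche \cite{CF18} showed in the
scalar case that the averaged bound is at least as tight as the classical
one, and the Cram\'er-Rao case was examined in \cite{BFOC19} (see
\cite[Sec.~I]{BFOC} for an account of both papers). The general statement is
the tighter covariance inequality of Bacharach, Fritsche, Orguner and
Chaumette \cite[Thm.~2]{BFOC}, the main theorem of their paper.

The contribution of the present paper is a simpler proof of that theorem,
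with no added hypothesis. Its ingredients are classical. The joint convexity
of $(\Rb,\Qb)\mapsto\Rb\Qb^{-1}\Rb\T$, which underlies the comparison of the
two bounds, goes back to Kiefer \cite{Kie59} and to Lieb and Ruskai
\cite{LR74}. Proving such inequalities through the extremum of a quadratic
function is a standard technique for Schur complements \cite{AT75,LM00}.
Exchanging an optimum with an expectation is the usual ``wait-and-see''
comparison of stochastic programming \cite{Mad60}, and a variational
characterization of the risk was used to derive BLBs in \cite{DFP20}. What we
add is the arrangement: with a suitable quadratic function, the three members
of the theorem are the three members of one evident chain of scalar
inequalities. We do not know of an earlier proof of the theorem in this form.

Section~\ref{ssec:not} fixes the setting, and Section~\ref{sec:quad} recalls
the maximum of a quadratic function. The theorem is proved in
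Section~\ref{ssec:proof}. The rest of Section~\ref{sec:main} contains
complements that the proof does not use. Section~\ref{sec:concl} compares the
argument with the other available ones.

\subsection{Notations and assumptions}\label{ssec:not}

The observation $\xb$ and the parameter $\tb$ are random vectors with joint
density $p(\xb,\tb)$. The joint, posterior and marginal expectations are
written $\Ej$, $\Ec$ and $\Ex$, so that $\Ej[\cdot]=\Ex[\Ec[\cdot]]$. For
symmetric matrices, $\bm{A}\succeq\bm{B}$ means that
$\ab\T\bm{A}\ab\geq\ab\T\bm{B}\ab$ for every vector $\ab$.

The functions $\gb$ and $\zb$, with values in $\mathbb{R}^{L}$, and $\pb$,
with values in $\mathbb{R}^{M}$, depend on $(\xb,\tb)$ and have finite joint
second moments. By Tonelli's theorem, their posterior second moments are
finite for almost every (a.e.) $\xb$. The space $\mathcal{W}_{2}$ of
\cite{BFOC} is therefore exactly the class considered here. We set
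\begin{align*}
\Rx&=\Ec[\gb\pb\T], & \Rb&=\Ej[\gb\pb\T]=\Ex[\Rx],\\
\Qx&=\Ec[\pb\pb\T], & \Qb&=\Ej[\pb\pb\T]=\Ex[\Qx].
\end{align*}
In \cite{BFOC}, the matrices $\Rx$, $\Rb$, $\Qx$ and $\Qb$ are called
$\Rb_{\gb\pb|\xb}$, $\Rb_{\gb\pb}$, $\Qb_{\pb|\xb}$ and $\Qb_{\pb}$. The
statement given there involves the inverses of $\Qb$ and of $\Qx$ for a.e.
$\xb$. We accordingly take these positive semi-definite matrices to be
invertible, until Section~\ref{ssec:sing} removes this assumption.

\section{Background on quadratic maximization}\label{sec:quad}

For a symmetric positive definite $M\times M$ matrix $\bm{S}$ and a vector
$\rb\in\mathbb{R}^{M}$, completing the square gives
\begin{equation}
2\rb\T\lb-\lb\T\bm{S}\lb
=\rb\T\bm{S}^{-1}\rb
-(\lb-\bm{S}^{-1}\rb)\T\bm{S}\,(\lb-\bm{S}^{-1}\rb).
\label{eq:square}
\end{equation}
The maximum of the left side over $\lb\in\mathbb{R}^{M}$ is thus
$\rb\T\bm{S}^{-1}\rb$, reached at $\lb=\bm{S}^{-1}\rb$.

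\section{Tighter Bayesian lower bounds from one quadratic function}
\label{sec:main}

\subsection{Proof of the tighter covariance inequality}\label{ssec:proof}

The idea is to measure how much a squared error decreases when a linear
combination $\lb\T\pb$ is subtracted from the error. The decrease cannot
exceed the squared error itself, and choosing $\lb$ after seeing $\xb$ is at
least as good as choosing it beforehand.

\begin{theorem}[{Tighter covariance inequality \cite[Thm.~2]{BFOC}}]
\label{thm:main}
If $\Ec[\zb\pb\T]=\bm{0}$ for a.e. $\xb$, then
\begin{equation}
\Ej\bigl[(\gb-\zb)(\gb-\zb)\T\bigr]
\;\succeq\;\Ex\bigl[\Rx\Qx^{-1}\Rx\T\bigr]
\;\succeq\;\Rb\,\Qb^{-1}\Rb\T.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $\ab\in\mathbb{R}^{L}$. Put $\epsilon=\ab\T(\gb-\zb)$ and, for
$\lb\in\mathbb{R}^{M}$, put
$h_{\lb}=\epsilon^{2}-(\epsilon-\lb\T\pb)^{2}$. Since
$h_{\lb}\leq\epsilon^{2}$, and since the mean of a maximum is at least the
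mean of each function being maximized,
\begin{equation}
\Ej[\epsilon^{2}]
\;\geq\;\Ex\Bigl[\max_{\lb}\Ec[h_{\lb}]\Bigr]
\;\geq\;\max_{\lb}\Ex\bigl[\Ec[h_{\lb}]\bigr].
\label{eq:chain}
\end{equation}
The hypothesis on $\zb$ gives $\Ec[\epsilon\,\pb\T]=\ab\T\Rx$, so that
\begin{equation}
\Ec[h_{\lb}]=2\ab\T\Rx\lb-\lb\T\Qx\lb,
\qquad
\Ex\bigl[\Ec[h_{\lb}]\bigr]=2\ab\T\Rb\lb-\lb\T\Qb\lb.
\label{eq:quad}
\end{equation}
By \eqref{eq:square}, the two maxima in \eqref{eq:chain} exist and equal
$\ab\T\Rx\Qx^{-1}\Rx\T\ab$ and $\ab\T\Rb\Qb^{-1}\Rb\T\ab$. Hence
\eqref{eq:chain} is \eqref{eq:main} multiplied by $\ab\T$ on the left and by
$\ab$ on the right, and $\ab$ is arbitrary.
\end{IEEEproof}

All the expectations above are well defined. Each $h_{\lb}$ is a difference
of two integrable squares. The first identity in \eqref{eq:quad} holds for
all $\ab$ and $\lb$ at once, outside the single null set of $\xb$ where a
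posterior second moment is infinite or the hypothesis fails. Finally,
$\ab\T\Rx\Qx^{-1}\Rx\T\ab$ is measurable and nonnegative, and
\eqref{eq:chain} itself shows that its mean is finite for every $\ab$. By
polarization, every entry of $\Rx\Qx^{-1}\Rx\T$ is integrable.

\subsection{The case of Weiss-Weinstein BLBs}

The generating functions of the Weiss-Weinstein family satisfy
$\Ec[\pb]=\bm{0}$ for a.e. $\xb$. For any square-integrable estimator
$\widehat{\gb}(\xb)$ of $\gb(\tb)$, we then have
$\Ec[\widehat{\gb}\pb\T]=\widehat{\gb}\,\Ec[\pb\T]=\bm{0}$.
Theorem~\ref{thm:main} therefore applies with $\zb=\widehat{\gb}$, and the
left member of \eqref{eq:main} is the MSE matrix of $\widehat{\gb}$. The
other two members are the tighter and the classical BLB.

\subsection{Conditions for equality}\label{ssec:eq}

The two maxima in \eqref{eq:chain} are reached at
$\lb_{\xb}=\Qx^{-1}\Rx\T\ab$ and $\lb_{0}=\Qb^{-1}\Rb\T\ab$. By the
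definition of $h_{\lb}$ and by \eqref{eq:square} respectively, the left and
right gaps in \eqref{eq:chain} are
\begin{equation*}
\Ej\bigl[(\epsilon-\lb_{\xb}\T\pb)^{2}\bigr]
\qquad\text{and}\qquad
\Ex\bigl[(\lb_{0}-\lb_{\xb})\T\Qx(\lb_{0}-\lb_{\xb})\bigr].
\end{equation*}
The first vanishes if and only if (iff) $\epsilon=\lb_{\xb}\T\pb$ almost
surely. The second vanishes iff $\Qx\lb_{0}$ equals
$\Qx\lb_{\xb}=\Rx\T\ab$ for a.e. $\xb$. Letting $\ab$ run through a basis of
$\mathbb{R}^{L}$, we find that
\begin{itemize}
\item[i)] the left inequality in \eqref{eq:main} is an equality iff
$\gb-\zb=\Rx\Qx^{-1}\pb$ almost surely;
\item[ii)] the right inequality in \eqref{eq:main} is an equality iff
$\Rx=\Rb\Qb^{-1}\Qx$ for a.e. $\xb$.
\end{itemize}
These recover the conditions of \cite[Sec.~IV-C and Sec.~III-C]{BFOC}.

\subsection{The case of singular moment matrices}\label{ssec:sing}

Linear independence of the components of $\pb$ under the joint distribution
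makes $\Qb$ invertible, but not necessarily $\Qx$. For instance, let $x$ and
$\theta$ be independent standard Gaussian variables, and let $\varphi=\theta$
if $x>0$ and $\varphi=0$ otherwise. Then $Q=1/2$, while $Q_{x}=0$ for
$x\leq0$.

Theorem~\ref{thm:main} and Section~\ref{ssec:eq} remain valid without any
independence or invertibility assumption, if each inverse is read as the
Moore-Penrose pseudo-inverse. To see this, let $\bm{S}\succeq\bm{0}$ and
suppose that $2\rb\T\lb-\lb\T\bm{S}\lb$ is bounded above. This function is
linear on $\ker\bm{S}$, so it vanishes there. Hence $\rb$ lies in the range
of $\bm{S}$, that is, $\bm{S}\bm{S}^{+}\rb=\rb$, and \eqref{eq:square} holds
with $\bm{S}^{+}$ in place of $\bm{S}^{-1}$. Both functions in
\eqref{eq:quad} are bounded above because $h_{\lb}\leq\epsilon^{2}$.
Moreover, $\bm{S}^{+}=\lim_{t\downarrow0}(\bm{S}^{2}+t\bm{I})^{-1}\bm{S}$
depends measurably on $\bm{S}$. The proofs then apply unchanged.

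\section{Concluding remarks}\label{sec:concl}

The whole proof of the tighter covariance inequality consists of
\eqref{eq:square}, \eqref{eq:chain} and \eqref{eq:quad}. By comparison, the
proof in \cite{BFOC} first establishes the classical covariance inequality
through an orthogonal decomposition, the Pythagorean theorem and the normal
equations. It repeats these steps under each posterior distribution. It then
places the posterior residual, viewed as a function of $(\xb,\tb)$, in the
joint orthogonal complement, and substitutes it into the first Pythagorean
identity. The present proof needs no projector, no orthogonal complement and
no preliminary covariance inequality.

A proof shorter than that of \cite{BFOC} can also be assembled from standard
results. One applies the matrix Cauchy-Schwarz inequality under the posterior
distribution for the left inequality, as in \cite{WW14}, and the integral
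form of the convexity theorem of \cite{Kie59,LR74} for the right one. Written
out in full, this amounts to expanding the second-moment matrices of two
different vectors, $\gb-\zb-\Rx\Qx^{-1}\pb$ and
$(\Rx\Qx^{-1}-\Rb\Qb^{-1})\pb$ (see \cite[Sec.~4.1]{Rus04} for the second
device). The first expansion must also supply the integrability that the
second requires. That route is already short, so the gain over it is smaller.
It lies in the fact that both inequalities of \eqref{eq:chain} are evident
before anything is computed, and that the single identity \eqref{eq:square}
then identifies both bounds.

\end{document}
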